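# Optimal Neuron Sharing for ANN-to-SNN Conversion: Event-Driven Groups with Rational Weights Need Exactly 3d+1 Neurons to Track d ReLUs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking Neural Networks (SNNs) converted from Artificial Neural Networks (ANNs) suffer from unevenness error: their output depends on the order in which inputs arrive. The Harmony Multi-Threshold (H-MT) neuron counters this error for $y=x$ by letting two non-leaky neurons exchange spikes. We ask how many such neurons a whole layer needs when any linear exchange of spikes and any linear readout are allowed. We require error $O(1/T)$ after $T$ time-steps on every real input sequence in a fixed range, and silence within a bounded time after the input stops. For rational weights, the minimum for $d$ ReLU channels and $p$ identity channels is exactly $3d+p+1$, for any number of thresholds per neuron. The optimal group shares one Neg neuron across the layer, and its error constant is linear in the width. We also treat wirings that must release their potentials at every step and keep one error bound for all numbers of thresholds. For these, sharing saves nothing and the minimum is $4d+2p$.

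## 1 Introduction

SNNs compute with discrete events (Maass 1997). A common way to obtain them is to replace the activations of a trained ANN by spiking neurons (Cao, Chen, and Khosla 2015). The average output of each neuron should then be the activation of its average input. This fails on uneven inputs, because a spike caused by early positive input cannot be withdrawn when negative input follows (Bu et al. 2022).

Zhang et al. address the problem with the H-MT neuron. It consists of a Pos neuron and a Neg neuron with opposite inputs, and a communication mechanism adds the spikes of each to the potential of the other. The mechanism is an ordinary synapse and needs no gate or extra register. The pair simulates $y=x$, and their appendix suggests that some modification might also serve for ReLU.

In this article, we ask what the best possible modification is. Communication need not stay inside a pair, so neurons might be shared between channels. We allow every linear wiring, including wirings in which the potentials act as counters or run control logic, and determine the smallest one.

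Our contributions are the following:

- We construct a group of $3d+p+1$ neurons for $d$ ReLU channels and $p$ identity channels. It has error $O((d+p)/T)$ on all input sequences in a fixed range and falls silent in bounded time.
- We prove that no smaller group with rational weights has error $O(1/T)$ on a box of inputs and falls silent in bounded time. This is our main result. In particular, no such group of two or three neurons simulates one ReLU.
- We consider wirings that, like H-MT, release their potentials at every step with bounds independent of the number of thresholds. We determine which positively homogeneous functions they simulate and the exact minimum size for each. For the layer above it is $4d+2p$.

## 2 Related Works

### 2.1 Neuron Designs Against Unevenness Error

The signed neuron with memory (Wang et al. 2022) and the ST-BIF$^+$ neuron (You et al. 2024) cancel premature spikes by negative spikes. They gate firing with a separate spike counter, which places them outside the linear mechanism studied here.

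Our constructions use three known ideas:

- Li and Zeng (2022) compute the maximum of spike counts by lateral inhibition.
- Rate-independent chemical reaction networks compute ReLU from two nondecreasing quantities, in effect as $\max(P,N)-N$ (Chen et al. 2023; Vasic et al. 2020).
- Spike-coding networks confine a linear coding error to a polytope with one face per neuron (Boerlin, Machens, and Denève 2013; Calaim et al. 2022). Our shared Neg neuron makes this polytope a simplex.

### 2.2 Size Bounds for Spiking and Order-Independent Computation

Vasic, Soloveichik, and Khurshid (2019) find the smallest reaction network for a single ReLU by exhaustive search within a restricted class. Recent neuron counts for SNNs concern the representation of spike-train functions (Hundrieser et al. 2025) and the comparison of single-spike and multi-spike neurons (Dold and Petersen 2026). We know of no earlier lower bound for order-independent simulation of a ReLU layer by recurrent spiking neurons.

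Our proof borrows states with infinite coordinates from Karp and Miller (1969), a state-distinguishing argument for counter machines (Fischer, Meyer, and Rosenberg 1968), and elementary facts on positive spanning (Davis 1954).

## 3 Preliminaries

### 3.1 The Basal Neuron

We measure potentials in units of the smallest threshold. A Basal neuron of H-MT has thresholds $2^{n-1},\dots,2,1$ and tests them in decreasing order. At potential $m$ it therefore releases
$$Q(m)=\operatorname{clip}(\lfloor m\rfloor,0,M),\qquad M=2^n-1 .$$
We count a release of $x$ as $x$ spikes. The case $n=1$ is the Integrate-and-Fire neuron. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

### 3.2 Communicating Groups

A *group* of $k$ Basal neurons with input $u[t]\in\mathbb R^D$ evolves by
$$m[t]=v[t-1]+w\,u[t],\qquad x[t]=Q(m[t]),\qquad v[t]=m[t]-Wx[t].\tag{1}$$
The matrix $W$ has unit diagonal, which is reset by subtraction. Its other entries are arbitrary and describe the communication. The output is $c\,x[t]$ for a readout matrix $c$. We call $(w,W,c,v[0])$ the *wiring*, and write $w_l,W_l,c_i$ for rows.

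Let $S[t]$, $X[t]$ and $Y[t]$ be the cumulative input, spike count and output. Then
$$v[t]=v[0]+wS[t]-WX[t],\qquad Y[t]=cX[t].\tag{2}$$
A wiring can thus be specified by writing its potentials in terms of $S$ and $X$. H-MT with communication is
$$v_P=\tfrac12+S-X_P+X_N,\qquad v_N=\tfrac12-S+X_P-X_N,\qquad Y=X_P-X_N.\tag{3}$$

## 4 Method

In this section, we state the main theorem, give the optimal group, and reduce the lower bound to three lemmas. We then turn to wirings that release their potentials at every step.

### 4.1 Event-Driven Tracking

**Definition 4.1.** Let $f$ be positively homogeneous. A group *tracks* $f$ if there are $\delta>0$ and $E$ such that
$$\|Y[t]-f(S[t])\|_\infty\le E$$
for all $t$ and all input sequences with $\|u[t]\|_\infty\le\delta$. It is *event-driven* if there is $\tau\ge1$ such that, on these inputs, no neuron fires at the last of any $\tau$ consecutive steps with zero input. It is *rational* if $w$ and $W$ have rational entries.

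Dividing by $T$, tracking says that the average output is within $E/T$ of $f$ applied to the average input, whatever the order of the inputs. Our target is the layer
$$f_{d,p}(z)=\big((z_1)_+,\dots,(z_d)_+,\,z_{d+1},\dots,z_{d+p}\big),\qquad D=d+p\ge1 .$$

**Theorem 4.2.** *For every $n\ge1$, the smallest rational event-driven group that tracks $f_{d,p}$ has exactly $3d+p+1$ neurons.*

### 4.2 A Layer with One Shared Neg Neuron

Take a Pos neuron $P_i$ for each channel, one Neg neuron $N$ for the whole layer, and two neurons $A_i,B_i$ for each ReLU channel. With $G_i=X_{A_i}+X_{B_i}$, define
$$v_{P_i}=S_i-X_{P_i}+X_N,\qquad v_N=\frac1D\sum_{i=1}^D(X_{P_i}-S_i)-X_N,\tag{4}$$
$$v_{A_i}=X_{P_i}-G_i,\qquad v_{B_i}=X_N-G_i .\tag{5}$$
The outputs are $Y_i=G_i-X_N$ for $i\le d$ and $Y_i=X_{P_i}-X_N$ for $i>d$.

A spike of $N$ lowers every output by one, and the channels that should not fall restore themselves by firing. The pair $A_i,B_i$ keeps $G_i$ close to $\max(X_{P_i},X_N)$. There are $D+1+2d=3d+p+1$ neurons.

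**Lemma 4.3.** *For every $n\ge1$, this group is rational and event-driven, and it tracks $f_{d,p}$ with $\delta=M/6$ and $E=(4D+3)M$.*

The proof is in Appendix A.

### 4.3 The Lower Bound

Fix a rational event-driven group of $k$ neurons that tracks $f_{d,p}$. We will delete its ReLU channels one at a time and show that each deletion costs two dimensions of spike activity.

**Letters and runs.** Each sign pattern of $(w_1a,\dots,w_ka,a_1,\dots,a_D)$ defines a relatively open rational cone of vectors $a$. From each nonempty cone, choose finitely many rational vectors that span its linear hull. Scale them into the input range and add their negatives. We call these vectors *letters*. They have three properties:

- Every sign pattern that occurs is realized by a letter.
- Every subspace defined by equations $w_la=0$ is spanned by letters.
- For each coordinate vector $e_i$, the vectors $\pm\varepsilon e_i$ are letters for some $\varepsilon>0$.

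A *move* is a letter followed by $\tau$ zero inputs. A *run* is a finite sequence of moves, and a *state* is the situation at the end of a run.

**Machines.** A *machine* keeps a subset $F$ of the neurons, with their weights, and gives them new starting potentials. We require all its potentials to be below $1$ in every state, including the start. The quantities $S,X,Y$ are counted from its start, with $X_l=0$ for $l\notin F$. The group itself, restarted after $\tau$ zero inputs, is a machine. Below, "bounded" means bounded over the states of the machine in question.

**Definition 4.4.** A machine has *level* $i\ge1$ if $Y_h-(S_h)_+$ is bounded for $h=1,\dots,i$. It has *level* $0$ if $Y_1-S_1$ is bounded. A machine of level $i$ is *reduced* if:

- **(R1)** its potentials are bounded over the states with $S_1=\dots=S_i=0$ (over all states if $i=0$);
- **(R2)** $X_l$ is unbounded for every $l\in F$.

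Let $U\subseteq\mathbb R^k$ be the common kernel of all linear forms that are bounded when evaluated at $X$. Put
$$\rho=\dim U,\qquad \sigma=\dim\operatorname{span}\{w_l:l\in F\}.$$

Thus $\rho$ counts the independent directions in which spikes can accumulate, and $\sigma$ counts the input directions that the machine senses.

**Lemma 4.5.** *There is a reduced machine of level $d$ with $\sigma=D$.*

**Lemma 4.6.** *For every reduced machine of level $i\ge1$, there is a reduced machine of level $i-1$ for which $\rho-\sigma$ is smaller by at least $2$.*

**Lemma 4.7.** *Every reduced machine of level $0$ has $\rho-\sigma\ge1$.*

Start from Lemma 4.5, apply Lemma 4.6 $d$ times, and finish with Lemma 4.7. The first machine then satisfies
$$k\ge\rho\ge D+2d+1=3d+p+1 .$$
With Lemma 4.3, this proves Theorem 4.2. The three lemmas are proved in Appendix B.

### 4.4 Complete Release Rules Out Sharing

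The shared group takes time to settle, and its error bound grows with $M$. H-MT has a stronger property, which we now formalize.

**Definition 4.8.** A wiring is *harmonious* for a positively homogeneous $f$ if there are $E,\eta>0$ with the following property. For every $n$ and every input sequence with $\|u[t]\|_\infty\le\eta(2^n-1)$, we have $\|Y[t]-f(S[t])\|_\infty\le E$ and $\max_l v_l[t]\le E$ at all times.

**Theorem 4.9.** *Allow real weights. A positively homogeneous function $f$ has a harmonious wiring if and only if*
$$f(z)=Lz+\sum_{j=1}^{\kappa}\gamma_j\,(\alpha_jz)_+\tag{6}$$
*for a matrix $L$, nonzero vectors $\gamma_j$, and nonzero, pairwise non-parallel linear forms $\alpha_j$. The smallest such wiring has exactly $4\kappa+2q$ neurons, where $q$ is the rank of $L$ on $\bigcap_j\ker\alpha_j$.*

For $f_{d,p}$ this is $4d+2p$. The new content is the lower bound, since the matching wiring just adds the known maximum circuit to H-MT. The proof is in Appendix C.

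## 5 Test Cases and Comparison

The results in this section are analytical. We report no benchmark experiments.

### 5.1 Comparison of Requirements

Feed a channel with $+\delta$ for $T/2$ steps and then with $-\delta$ for $T/2$ steps, where $\delta\le M/6$. The correct average output is $0$. A Pos neuron alone gives $\delta/2+O(1/T)$, while the shared group is within $(4D+3)M/T$ of $0$. Table 1 lists the cost of such a guarantee.

| Requirement for $f_{d,p}$ | Neurons | One ReLU |
|---|---|---|
| Tracking only, $n\ge2$ | at most $2d+p+2$ | at most 4 |
| Tracking, event-driven, rational | exactly $3d+p+1$ | exactly 4 |
| Harmonious | exactly $4d+2p$ | exactly 4 |

Table 1: The three counts separate only for layers of several channels.

### 5.2 The Role of Silence and the Energy Cost

The first row of Table 1 shows that Theorem 4.2 fails for $d\ge2$ and $n\ge2$ if the event-driven condition is dropped.

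**Proposition 5.1.** *For $n\ge2$, a rational group of $2d+p+2$ neurons that never stops firing tracks $f_{d,p}$.*

Linear communication also has an unavoidable energy cost. A gated neuron is silent on a constant negative input, but a communicating group cannot be.

**Proposition 5.2.** *Let an event-driven group with real weights track $f_{d,p}$ on the range $\delta$, with $d\ge1$. It emits $\Omega(T)$ spikes during $T$ steps of the input $-\delta e_1$.*

Both proofs are in Appendix D.

## 6 Conclusion

Among rational event-driven groups with error $O(1/T)$, the communication mechanism of H-MT costs three neurons per ReLU channel, one per identity channel, and one for the layer. Under the stricter requirement of harmony, the costs rise to four per ReLU channel and two per identity channel.

The main lower bound has limits. It uses rational weights, a uniform settling time, and inputs that fill a box. We do not know whether it survives irrational weights or an error that is merely $o(1)$. Our construction has an error constant linear in the width, and we have not shown that this is necessary.

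## References

Boerlin, M.; Machens, C. K.; and Denève, S. 2013. Predictive Coding of Dynamical Variables in Balanced Spiking Networks. *PLoS Computational Biology*.

Bu, T.; Fang, W.; Ding, J.; Dai, P.; Yu, Z.; and Huang, T. 2022. Optimal ANN-SNN Conversion for High-Accuracy and Ultra-Low-Latency Spiking Neural Networks. In *ICLR*.

Calaim, N.; Dehmelt, F. A.; Gonçalves, P. J.; and Machens, C. K. 2022. The Geometry of Robustness in Spiking Neural Networks. *eLife*.

Cao, Y.; Chen, Y.; and Khosla, D. 2015. Spiking Deep Convolutional Neural Networks for Energy-Efficient Object Recognition. *International Journal of Computer Vision*.

Chen, H.-L.; Doty, D.; Reeves, W.; and Soloveichik, D. 2023. Rate-Independent Computation in Continuous Chemical Reaction Networks. *Journal of the ACM*.

Davis, C. 1954. Theory of Positive Linear Dependence. *American Journal of Mathematics*.

Dold, D.; and Petersen, P. C. 2026. Equivalence of Approximation by Networks of Single- and Multi-Spike Neurons. arXiv:2603.13478.

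Fischer, P. C.; Meyer, A. R.; and Rosenberg, A. L. 1968. Counter Machines and Counter Languages. *Mathematical Systems Theory*.

Hundrieser, S.; Tuchel, P.; Kong, I.; and Schmidt-Hieber, J. 2025. On the Universal Representation Property of Spiking Neural Networks. arXiv:2512.16872.

Karp, R. M.; and Miller, R. E. 1969. Parallel Program Schemata. *Journal of Computer and System Sciences*.

Li, Y.; and Zeng, Y. 2022. Efficient and Accurate Conversion of Spiking Neural Network with Burst Spikes. In *IJCAI*.

Maass, W. 1997. Networks of Spiking Neurons: The Third Generation of Neural Network Models. *Neural Networks*.

Vasic, M.; Chalk, C.; Khurshid, S.; and Soloveichik, D. 2020. Deep Molecular Programming: A Natural Implementation of Binary-Weight ReLU Neural Networks. In *ICML*.

Vasic, M.; Soloveichik, D.; and Khurshid, S. 2019. CRNs Exposed: Systematic Exploration of Chemical Reaction Networks. arXiv:1912.06197.

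Wang, Y.; Zhang, M.; Chen, Y.; and Qu, H. 2022. Signed Neuron with Memory: Towards Simple, Accurate and High-Efficient ANN-SNN Conversion. In *IJCAI*.

You, K.; Xu, Z.; Nie, C.; Deng, Z.; Wang, X.; Guo, Q.; and He, Z. 2024. SpikeZIP-TF: Conversion Is All You Need for Transformer-Based SNN. In *ICML*.

Zhang, W.; Huang, Z.; Bu, T.; Huang, T.; and Yu, Z. Generalized Threshold Optimization with Harmony Multi-Threshold Neurons for Accurate ANN-to-SNN Conversion.

## A Proof of Lemma 4.3

Write $X_i=X_{P_i}$ and $\delta=M/6$. Equation (4) gives
$$X_i[t]=\operatorname{clip}\big(\lfloor S_i[t]+X_N[t-1]\rfloor,\ X_i[t-1],\ X_i[t-1]+M\big),\tag{7}$$
$$X_N[t]=\operatorname{clip}\Big(\Big\lfloor\tfrac1D\textstyle\sum_i(X_i[t-1]-S_i[t])\Big\rfloor,\ X_N[t-1],\ X_N[t-1]+M\Big).\tag{8}$$

**The Pos and Neg neurons.** Put $\xi_0=X_N$, $\xi_i=X_i-S_i$, and $\Omega=\max\xi-\min\xi$. By (7) and (8), one step raises $\max\xi$ by at most $\|u[t]\|_\infty$ and lowers each coordinate by at most the same amount.

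Suppose $\Omega[t]\ge4DM$, and let $\mu=\min\xi[t]$. We claim that $X_N[t+2]\ge\mu+2M$. This is clear if $\xi_0[t]$ is the maximum. Otherwise the mean of $\xi_1[t],\dots,\xi_D[t]$ is at least $\mu+4M$. The floor in (8) at times $t+1$ and $t+2$ is then at least $\mu+4M-2\delta-1\ge\mu+2M$, and the claim follows.

By (7), for $i\ge1$,
$$\xi_i[t+3]\ge\min(\mu+2M-1,\ \mu-3\delta+M)=\mu+M/2 .$$
The maximum rises by at most $3\delta=M/2$ in these three steps, so $\Omega[t+3]\le\Omega[t]$.

Since $\Omega[0]=0$ and one step raises $\Omega$ by at most $2\delta$, we have $\Omega\le4DM+M$ at all multiples of three. Hence, at all times,
$$|X_i-X_N-S_i|\le\Omega\le(4D+2)M.\tag{9}$$

**The maximum circuit.** Fix $i\le d$ and let $H[t]=\max(X_i[t],X_N[t])$, with $H[-1]=0$. This sequence is nondecreasing, with increments at most $M$. We claim
$$H[t-1]\le G_i[t]\le H[t-1]+M.\tag{10}$$
It holds at $t=0$. By induction, the deficit $\Delta=H[t-1]-G_i[t-1]$ is at most $M$. If $\Delta\le0$, neither $A_i$ nor $B_i$ fires. If $\Delta>0$, one of them releases exactly $\Delta$ and the other releases at most $\Delta$. Both cases give (10).

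Thus $|G_i-H|\le M$. Since $H-X_N=(X_i-X_N)_+$, Equation (9) gives the error bound $(4D+3)M$.

**Silence.** With zero input, $\max\xi$ cannot rise, while each spike of a Pos or Neg neuron raises one coordinate of $\xi$ by one. These neurons therefore emit at most $(D+1)(4D+2)M$ more spikes. After one step without such a spike, there are no more. By (10), $A_i$ and $B_i$ stop one step later. So $\tau=(D+1)(4D+2)M+2$ works. ∎

## B Proof of Lemmas in Section 4.3

### B.1 Basic Facts

The following hold for every machine.

- **(F1)** A move contains a bounded number of spikes and changes each potential by a bounded amount throughout.
- **(F2)** If a move with letter $a$ contains a spike, then some neuron with $w_la>0$ fires in it. If $v_l+w_la<1$ for all $l\in F$, it contains no spike.
- **(F3)** The potentials lie in a translate of a lattice, since the weights and the finitely many letters are rational. A bounded set of potential vectors is therefore finite.
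- **(F4)** Let $\Delta X^s$ be count increments over segments of runs. If $N_s\to\infty$ and $\Delta X^s/N_s\to x$, then $x\in U$ and $x\ge0$. By (F1), a convergent subsequence exists when the segments have $O(N_s)$ moves.

A linear form is bounded if and only if it vanishes on $U$. Also, every change of $S$ can be undone by applying the opposite letters.

**Lemma B.1 (Limits).** *Let $\mathcal M$ be a machine and $j\ge0$. Consider sequences of states with $S_1=\dots=S_j=0$. Optionally, require also that a given $S_i$ with $i>j$ tends to $+\infty$, or that it tends to $-\infty$. There are such a sequence $q^s$ and a set $Z\subseteq F$ with the following properties.*

1. *Along $q^s$, the potentials in $Z$ tend to $-\infty$ and the others are constant.*
2. *The neurons $F'=F\setminus Z$, started at these constants, form a machine $\mathcal M'$. Each run of $\mathcal M'$ produces the same spikes as the same moves applied to $\mathcal M$ at $q^s$, for all large $s$.*
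3. *$\mathcal M'$ satisfies (R1) with index $j$.*

*Moreover, $U(\mathcal M')\subseteq U(\mathcal M)\cap\{x:x_Z=0\}$.*

*Proof.* By (F3), every admissible sequence has a subsequence with property 1. Choose one for which $Z$ is maximal.

By (F1), the neurons in $Z$ stay silent during any fixed run from $q^s$ once $s$ is large. This gives property 2. Consequently, every form bounded on $\mathcal M$ is bounded on $\mathcal M'$, which gives the inclusion.

Suppose property 3 fails. Then there are runs of $\mathcal M'$ ending with $S_1=\dots=S_j=0$ along which the potential of some fixed $l\in F'$ tends to $-\infty$. Apply the $r$-th of these runs at $q^{s(r)}$, with $s(r)$ sufficiently large. The resulting sequence is admissible, and all potentials in $Z\cup\{l\}$ tend to $-\infty$. A subsequence contradicts the maximality of $Z$. ∎

**Lemma B.2 (Pruning).** *A machine of level $j$ that satisfies (R1) yields a reduced machine of level $j$ with the same $\sigma$ and no larger $\rho$.*

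*Proof.* Among states with $S_1=\dots=S_j=0$, choose a state $q$ that minimizes the number of neurons able to fire in some continuation. Restart at $q$ and remove the other neurons. The level and (R1) are preserved, and $U$ can only shrink.

From any later state we can return to $S_1=\dots=S_j=0$. By minimality, every remaining neuron can then fire again. This gives (R2).

If $\sigma$ had dropped, some letter $a$ would have $w_la=0$ for all remaining neurons and $w_la>0$ for a removed neuron. By (F2), repeating $a$ from $q$ produces no spike, since removed neurons cannot fire. But the potential of that removed neuron would then pass $1$, a contradiction. ∎

**Lemma B.3 (Balance).** *In a reduced machine, if $w_la\le0$ for all $l\in F$, then $w_la=0$ for all $l\in F$.*

*Proof.* We may take $a$ to be a letter. By (F2), repeating it produces no spike from any state. Let $i$ be the level and $1\le h\le i$. Starting from a state with $S_h$ arbitrarily large, the output $Y_h$ stays constant and within a bounded distance of $(S_h)_+$. This forces $a_h=0$.

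Repeating $a$ from the start therefore keeps $S_1=\dots=S_i=0$. By (R1), $w_la=0$ for all $l\in F$. ∎

### B.2 Proof of Lemma 4.5

Apply Lemma B.1 to the group with $j=d$ and no divergence requirement, and then apply Lemma B.2. Both restart at states with $S_1=\dots=S_d=0$. The resulting reduced machine therefore still has $Y-f_{d,p}(S)$ bounded.

If $\sigma<D$, some nonzero letter $a$ has $w_la=0$ for all $l\in F$. Repeating $a$ or $-a$ gives no output. However, $f_{d,p}$ is unbounded along at least one of these two rays, a contradiction. ∎

### B.3 Proof of Lemma 4.6

Let $\mathcal M$ be reduced of level $i\ge1$, and write $U=U(\mathcal M)$. Apply Lemma B.1 with $j=i-1$, requiring
$$S_i\to-\infty\ \text{ if } i\ge2,\qquad S_1\to+\infty\ \text{ if } i=1 .$$
By property 2, the limit $\mathcal M'$ has level $i-1$. Put $r=\sigma(\mathcal M)-\sigma(\mathcal M')$. By Lemma B.2, it suffices to prove
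$$\rho(\mathcal M')\le\rho(\mathcal M)-(r+2).\tag{11}$$

**Step 1: $Z$ is nonempty.** Two states with equal potentials respond identically to every run. A long repetition of $\varepsilon e_i$ changes $(S_i)_+$ by the total input minus the initial value of $(S_i)_-$. A long repetition of $-\varepsilon e_i$ changes it by minus the initial value of $(S_i)_+$. So the values of $S_i$ at two such states differ by a bounded amount. Since $|S_i|\to\infty$ along $q^s$, the potentials cannot all be constant.

**Step 2: an auxiliary form.** We construct a linear form $g$ such that:

- **(G1)** $g(X)$ is bounded on $\mathcal M'$.
- **(G2)** On $\mathcal M$, $g(X)$ is bounded below, and it is bounded along $q^s$.
- **(G3)** There are nonnegative $x^+,x^-\in U$ with $g(x^+)>0>g(x^-)$.

For $i\ge2$, take $g=c_i$, so that $g(X)=Y_i=(S_i)_++O(1)$ on $\mathcal M$. Properties (G1) and (G2) follow because $S_i\to-\infty$. For (G3), apply $\varepsilon e_i$ $N$ times and then $-\varepsilon e_i$ $N$ times, and use (F4) on each half.

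For $i=1$, the machine $\mathcal M'$ has $Y_1-S_1$ bounded. If $w_la\le0$ for all $l\in F'$, a letter with the sign pattern of $a$ never causes a spike in $\mathcal M'$, so $a_1=0$. By Farkas' lemma, there are $\lambda_l\ge0$ with $\sum_{l\in F'}\lambda_lw_l=-e_1^{\top}$. Take $g=c_1+\sum_{l\in F'}\lambda_lW_l$. On either machine, Equation (2) gives
$$g(X)=Y_1-S_1-\sum_{l\in F'}\lambda_l\,(v_l-v_l[0]).\tag{12}$$

On $\mathcal M'$, this is bounded by (R1), which proves (G1). On $\mathcal M$, we have $Y_1-S_1=(S_1)_-+O(1)$ and $v_l<1$. Hence $g(X)\ge(S_1)_--O(1)$. Along $q^s$, the potentials in $F'$ are constant and $S_1$ is eventually positive, which proves (G2).

By (R1) for $\mathcal M$, $g(X)$ is also bounded over the states with $S_1=0$. Apply $-\varepsilon e_1$ $N$ times and then $\varepsilon e_1$ $N$ times. The value of $g$ first rises and then falls, each time by at least $N\varepsilon-O(1)$. Now (F4) gives (G3).

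Define $\Lambda(x)=(g(x),x_Z)$ on $U$. By (G1) and Lemma B.1, $U(\mathcal M')\subseteq\ker\Lambda$. It remains to show that $\operatorname{rank}\Lambda\ge r+2$.

**Step 3: the case $r=0$.** Choose $l\in Z$. By (R2), the form $x_l$ is nonzero on $U$. By (G3), $g$ takes both signs on nonnegative vectors of $U$, so it is not a multiple of $x_l$ there. Thus $\operatorname{rank}\Lambda\ge2$.

**Step 4: exposed classes.** Suppose now that $r\ge1$, and let
$$\Theta=\{a:w_la=0\text{ for all }l\in F'\}.$$
The restrictions $w_l|_\Theta$ for $l\in Z$ span a space of dimension $r$. Divide the neurons with nonzero restriction into classes, putting two together when their restrictions are positive multiples of each other.

Call a class $J$ *exposed* if some nonnegative $x\in U$ has $g(x)\ge0$ and has $x_Z$ nonzero and supported in $J$.

*Claim. If a letter $a\in\Theta$ has $w_la>0$ for some $l\in Z$, then the members of some exposed class have $w_la>0$.*

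To prove this, we steer the input without spikes until only one class is near threshold, and then keep pushing. Let $R_s=\min_{l\in Z}(-v_l(q^s))$, which tends to infinity. Choose a basis $b_1,b_2,\dots$ of $\Theta$ consisting of letters.

For a small constant $\beta>0$, consider the integer vectors $\nu$ with $\|\nu\|_\infty\le\beta R_s$. From $q^s$, we can shift the input by $b=\sum_h\nu_hb_h$ without any spike. This leaves the potentials in $F'$ unchanged and those in $Z$ at most $-R_s/2$. For $l\in Z$ with $w_la>0$, put
$$\theta_l(\nu)=\frac{1-v_l(q^s)-w_lb}{w_la}.$$

If $l$ and $l'$ are in different classes, then $\theta_l-\theta_{l'}$ is affine in $\nu$, with a nonzero gradient that does not depend on $s$. So $|\theta_l-\theta_{l'}|\le\sqrt{R_s}$ for only an $O(R_s^{-1/2})$ fraction of the vectors $\nu$. For large $s$, choose $\nu$ that avoids this for all such pairs.

Let $l$ minimize $\theta_l(\nu)$, and let $J$ be its class. Pass to a subsequence on which $l$ is fixed. After the shift, apply $a$ exactly $\lceil\theta_l\rceil-1$ times. No spike occurs. Now $v_l\ge1-w_la$, while every potential in $Z\setminus J$ is at most $-\beta'\sqrt{R_s}$ for a constant $\beta'>0$.

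Apply $a$ another $N_s=\lfloor R_s^{1/4}\rfloor$ times, and let $\Delta X^s$ be the count increment. By (F1), the neurons in $Z\setminus J$ stay silent for large $s$. Neuron $l$ ends below $1$, so (2) gives
$$W_l\,\Delta X^s\ge(N_s-1)\,w_la .$$
By (F1), a fraction of these $N_s$ moves that is bounded away from zero must contain a spike. By (F2), each such move contains a spike of a neuron whose input weight on $a$ is positive. That neuron is not in $F'$ and not in $Z\setminus J$, so it is in $J$.

A subsequential limit $x$ of $\Delta X^s/N_s$ therefore lies in $U$, is nonnegative, and has $x_Z$ nonzero and supported in $J$. No spike occurred between $q^s$ and the final $N_s$ moves, so (G2) gives $g(\Delta X^s)\ge-O(1)$. Hence $g(x)\ge0$, which proves the claim.

**Step 5: counting.** Suppose at most $r$ classes are exposed. Choose one restriction $w_l|_\Theta$ from each. If these forms do not span the $r$-dimensional space of restrictions, take $a\in\Theta$ on which they vanish but some other restriction does not. If they do span it, they are a basis, and we take $a\in\Theta$ on which they all equal $-1$.

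In both cases, $w_la\le0$ on all exposed classes and $w_la\ne0$ for some $l\in Z$. By Lemma B.3, $w_la>0$ for some $l\in Z$. A letter with the same sign pattern contradicts the claim.

So there are at least $r+1$ exposed classes. Let $x^0,\dots,x^r$ be witnesses for distinct ones. Their $Z$-parts are nonzero and have disjoint supports, so their images under $\Lambda$ are independent.

If $\operatorname{rank}\Lambda=r+1$, then $\Lambda x^-=\sum_h\mu_h\Lambda x^h$ for some coefficients $\mu_h$. Since $x^-\ge0$, comparison of the $Z$-coordinates gives $\mu_h\ge0$ for all $h$. Then $g(x^-)\ge0$, contrary to (G3). Thus $\operatorname{rank}\Lambda\ge r+2$, which proves (11). ∎

### B.4 Proof of Lemma 4.7

Let $w_F$ and $W_F$ consist of the rows indexed by $F$. All potentials are bounded by (R1). Repeating a letter $a$ and using (2) and (F4), we obtain a nonnegative $x^a\in U$ with $W_Fx^a=w_Fa$. The letters span $\mathbb R^D$, so $W_F$ has rank at least $\sigma$ on $U$.

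Since $Y_1-S_1$ is bounded, some letter has $w_Fa\ne0$, and then $x^a\neq0$. The vector $x^a+x^{-a}$ is a nonzero element of $U\cap\ker W_F$. Hence $\rho\ge\sigma+1$. ∎

## C Proof of Theorem 4.9

### C.1 Sufficiency

Feed $\alpha u[t]$ to the pair (3), where $\alpha$ is a linear form and $|\alpha u[t]|<M$. Write $s=\alpha S$ and $R=X_P-X_N$. By induction, $v_P,v_N\in[0,1]$, the pair never saturates, and at most one of its neurons fires per step. In particular, $|R-s|\le\frac12$.

Add two neurons, with $G=X_A+X_B$ and
$$v_A=\tfrac12+s+X_N-G,\qquad v_B=\tfrac12-s+X_P-G .$$
Suppose $G-X_N=R_+$ before a step. Then $v_A=v_P-R_-$ and $v_B=v_N-R_+$. The releases in that step are $x_A=(x_P-R_-)_+$ and $x_B=(x_N-R_+)_+$.

Whichever of $P,N$ fires, $x_A+x_B-x_N$ is exactly the increment of $R_+$. So $G-X_N=R_+$ persists, and all four potentials are at most $1$.

Use these four neurons for each $\alpha_j$. The map $L$ is a linear combination, with vector coefficients, of the $\alpha_j$ and $q$ further forms. Use a pair for each further form. For small enough $\eta$, this gives a harmonious wiring with $4\kappa+2q$ neurons.

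### C.2 Necessity

Multiply a fixed finite input sequence by $K$, and let $K\to\infty$ and $2^n/K\to\infty$. After division by $K$, Equation (1) converges step by step to the same recursion with $Q(m)=m_+$ and $v[0]=0$.

In this limit, harmony gives $v\le0$ and $Y=f(S)$ at all times. Writing $c^l$ for the columns of $c$, every reachable state satisfies
$$\sum_lc^l\,(v_l+w_lu)_+=f(S+u)-f(S)\qquad\text{for all }u.\tag{13}$$
At the initial state, this shows that $f$ has the form (6).

**Each form $\alpha_j$ needs four neurons.** Write $\alpha=\alpha_j$, $\gamma=\gamma_j$ and $s=\alpha S$. Consider the neurons with $w_l$ a nonzero multiple of $\alpha$. Rescale them so that $w_l=\alpha$ (*up* neurons) or $w_l=-\alpha$ (*down* neurons). This preserves the unit diagonal of $W$.

Measured by the value of $\alpha(S+u)$, an up neuron has its kink at $s-v_l\ge s$, and a down neuron has its kink at $s+v_l\le s$. Compare gradient jumps in (13). The vectors $c^l$ of the neurons with a kink at a given location must sum to $\gamma$ if that location is $0$, and to zero otherwise. Taking $s<0$ and then $s>0$ shows that both kinds of neuron occur.

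Suppose there are at most three neurons in all. Replacing $\alpha$ by $-\alpha$ if necessary, we may assume that there is a single up neuron $A$. In every state with $s<0$, its kink is at $0$. Hence $v_A=s$ there, and $c^A=\gamma$.

In a state with $s>0$, the kink of $A$ is at a positive location. It must be cancelled by a down neuron, which is possible only at location $s$. A second down neuron must supply the kink at $0$. The down neurons are therefore $N$ and $B$, with $c^N=-\gamma$ and $c^B=\gamma$, and
$$v_A=v_N=0,\quad v_B=-s\qquad\text{whenever }s>0.\tag{14}$$

For a given state, let $h(u)$ be the sum of $W_{Nl}(v_l+w_lu)_+$ over all neurons other than $A,B,N$. None of its kinks is parallel to $\ker\alpha$, and $h(0)=0$.

Start from a state with $s>0$, and take any $u$ with $s+\alpha u>0$. By (14), the new potential of $N$ is zero, so
$$0=-\alpha u-W_{NA}(\alpha u)_+-(-\alpha u)_+-h(u).$$
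The kink at $\alpha u=0$ must cancel, which gives $W_{NA}=-1$.

Now start from a state with $s<0$, and again take $s+\alpha u>0$. Of the three neurons, only $A$ fires, and it releases $s+\alpha u$. By (14),
$$0=v_N-\alpha u+(s+\alpha u)-h(u).$$
Thus $h=v_N+s$ on an open half-space. Every kink hyperplane of $h$ meets this half-space, so all its kinks cancel. Hence $h$ is affine, and so it is constant. Since $h(0)=0$, we obtain $v_N=-s>0$. This contradicts $v\le0$.

**The linear part needs $2q$ more neurons.** Restrict (13) at the initial state to $V=\bigcap_j\ker\alpha_j$. The neurons counted above contribute nothing, and the right side is $Lu$.

Group the neurons with $w_l|_V\neq0$ by the line that this restriction spans. The kinks within each group must cancel. Each group therefore contributes a linear map of rank at most one, and a group with one neuron contributes zero. At least $q$ groups must contain two or more neurons. ∎

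## D Proof of Propositions in Section 5.2

### D.1 Proof of Proposition 5.1

Two neurons that start at potential $1$ and excite each other with weight $1$ fire once per step. Each has count $X_K[t]=t$. For a ReLU channel, use
$$v_A=S_i+X_K-G,\qquad v_B=X_K-G,\qquad G=X_A+X_B,\qquad Y_i=G-X_K .$$

For $|u_i|\le1$, the sequence $H[t]=\lfloor(S_i[t])_+\rfloor+t-1$ is nondecreasing, with increments at most $2\le M$. The induction used for (10) gives $H[t]\le G[t]\le H[t]+M$. Hence $Y_i-(S_i)_+$ is bounded.

For an identity channel, omit $B$ and use $H[t]=\lfloor S_i[t]\rfloor+t-1$. The total is $2d+p+2$ neurons. ∎

### D.2 Proof of Proposition 5.2

From a silent state with $S_1$ large, the repeated input $-\delta e_1$ must eventually change the output. So some neuron has $w_le_1<0$.

Now apply $-\delta e_1$ for $T$ steps from the initial state, followed by $\tau$ zeros. At the end $v_l<1$, and (2) gives
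$$W_lX\ge T\delta\,|w_le_1|-O(1).$$
The last $\tau$ steps contain $O(1)$ spikes, so the first $T$ steps contain $\Omega(T)$. ∎
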